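# A short proof of the tail equivalence for cumulative processes sampled at heavy-tailed random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a cumulative process with drift $b>0$ and running maximum $M$, and let $T$ be an independent random time. Masuyama proved that $\mathsf P(B(T)>bx)\sim\mathsf P(M(T)>bx)\sim\mathsf P(T>x)$ under three conditions: $T^\theta$ is long-tailed for some $0<\theta\le1/2$; the length and increment of a cycle have finite variance; and the maxima over the delay and over a cycle have Weibull moments of order $\theta$. We give a short proof under the same conditions, using one truncation inequality and dominated convergence on the scale $x^\theta$.

The inequality also yields his theorem on dependent sampling (nondecreasing $B$, $\theta\le1/3$, Weibull moments of order $3\theta/2$) and his theorems on discrete-time Markov additive processes. His two theorems for general cumulative processes at consistently varying times are false as stated. We give counterexamples and prove versions with a corrected condition on the fluctuation within a cycle.

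**Keywords:** cumulative process; sampling; heavy tails; square-root insensitivity; consistent variation

**Mathematics Subject Classification:** 60G50, 60F10, 60K25

## 1 Introduction

The analysis of queues in Markovian environments often requires the tail of a process with regenerative increments, observed at a heavy-tailed time. Masuyama [11] determined this tail under several sets of conditions. Our purpose is to give a short proof of his main theorem and to obtain its companions from the same inequality.

Let $\{B(t);t\ge0\}$ be a real-valued cumulative process, right-continuous with left limits, with regeneration epochs $0\le\tau_0<\tau_1<\cdots$. Thus the cycles, each consisting of a length and a path of increments, are i.i.d. and independent of the delay. Put $\Delta\tau_0=\tau_0$, $\Delta B_0=B(\tau_0)$ and $\Delta B_0^*=\sup_{0\le t\le\tau_0}B(t)^+$. For $n\ge1$, put
$$
\Delta\tau_n=\tau_n-\tau_{n-1},\quad \Delta B_n=B(\tau_n)-B(\tau_{n-1}),\quad \Delta B_n^*=\sup_{\tau_{n-1}\le t\le\tau_n}B(t)-B(\tau_{n-1}).
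$$
We always assume that these variables are finite, that $\Delta\tau_1$ and $\Delta B_1$ are integrable, and that $b:=\mathsf E[\Delta B_1]/\mathsf E[\Delta\tau_1]>0$. Let $M(t)=\sup_{0\le s\le t}B(s)$, and let $T\ge0$ be a random variable with tail $\overline F$. The relation of interest is
$$
\mathsf P(B(T)>bx)\sim\mathsf P(M(T)>bx)\sim\overline F(x),\qquad x\to\infty. \tag{1.1}
$$

We first recall earlier work. Asmussen, Klüppelberg and Sigman [4] and Foss and Korshunov [7] showed that, for independent sampling, the threshold for (1.1) lies at tails of order $e^{-\sqrt x}$. Random sums with a consistently varying number of terms are treated in [2, 6, 13]. Robert and Segers [13] also allow that number to depend on the summands. For cumulative processes, the closest predecessor of [11] is the following.

**Proposition 1.1** (Jelenković, Momčilović and Zwart [10, Proposition 3]). *Let $T$ be independent of $B$, with $\sqrt T$ long-tailed. Assume that $\mathsf E[(\Delta\tau_1)^2]<\infty$ and that, for $n=0,1$ and some $\kappa>0$, $\Delta B_n\ge0$ and $\mathsf E[\exp(\kappa\sqrt{\Delta B_n^*})]<\infty$. Then (1.1) holds.*

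The result we call the main theorem of [11] is its Theorem 3.3, which is also Theorem 3.3 below. It admits signed increments of finite variance and replaces both square roots by a power $\theta\le1/2$. The proof in [11] imports a large deviation bound for subexponential concave distributions from [10] and transfers it to cumulative processes. It then splits the range of $T$ into three parts and estimates the middle part by two integrations by parts.

Our proof rests on two observations.

1. The hypothesis on concave hazard functions is equivalent to a Weibull moment condition. The deviation bound then follows from a second-order estimate of the exponential function.
2. On the scale $x^\theta$, the Gaussian and Weibull parts of that bound merge into a single exponential tail. For $b=1$, there is one random variable $W$, a shifted exponential, such that
$$
\mathsf P(M(t)>x)\le\mathsf P(t^\theta+W>x^\theta),\qquad t\ge0,\ x\ge1. \tag{1.2}
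$$
Adding an independent copy of $W$ to the long-tailed variable $T^\theta$ does not change its tail asymptotics. This gives the upper bound in (1.1), with no splitting of the range of $T$.

The whole proof consists of Lemmas A.1–A.3 and Appendix C.1. It quotes only the maximal inequality for supermartingales and the central limit theorem.

The individual tools are classical. Truncation followed by an exponential bound is the method of Fuk and Nagaev [9, 12], and Adamczak and Bednorz [1] use it for regenerative sums with Weibull moments. Lemma A.2 is a special case, in a slightly different form, of the deviation bound in [11], which extends one in [10]. The passage to $\sqrt T$ comes from [10]. The dominated convergence step is an additive form of Breiman's lemma [5]; see also [8]. The lower bounds and the sandwich (C.2) follow [4, 10, 11, 13]. Our contribution is the direct route through (1.2), together with the corrections in Section 3.

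Section 2 contains definitions and Section 3 the results. Appendix A states the technical lemmas, Appendix B proves them, and Appendix C proves the theorems. We do not revisit the continuous-time corollaries or the queueing application in [11].

## 2 Basic Definitions

The letters $C$ and $c$ stand for positive constants that may change from line to line. We write $x\wedge y=\min(x,y)$.

### 2.1 Classes of distributions

**Definition 2.1.** A variable $Y\ge0$ is *long-tailed* if its tail is positive and $\mathsf P(Y>y+w)\sim\mathsf P(Y>y)$ for every real $w$. We write $T\in\mathcal L^{1/\theta}$ if $T^\theta$ is long-tailed.

**Definition 2.2.** We write $T\in\mathcal C$ (*consistent variation*) if $\overline F>0$ and
$$
\lim_{\varepsilon\downarrow0}\limsup_{x\to\infty}\frac{\overline F((1-\varepsilon)x)}{\overline F(x)}=1,
\quad\text{equivalently}\quad
\lim_{\varepsilon\downarrow0}\liminf_{x\to\infty}\frac{\overline F((1+\varepsilon)x)}{\overline F(x)}=1 .
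$$

**Definition 2.3.** A variable $Y\ge0$ has a *Weibull moment of order* $\alpha\in(0,1)$, written $Y\in\mathcal E_\alpha$, if $\mathsf E[\exp(\kappa Y^\alpha)]<\infty$ for some $\kappa>0$.

**Remark 2.1.** The moment conditions in [11] read $\mathsf E[e^{Q(Y)}]<\infty$, for some subexponential concave hazard function $Q$ with $x^\alpha=O(Q(x))$. This implies $Y\in\mathcal E_\alpha$, since $Q(x)\ge\kappa x^\alpha$ eventually for some $\kappa>0$. Conversely, $Q(x)=\kappa x^\alpha$ is such a function. The two conditions are therefore equivalent.

### 2.2 Limit theorems

We use two textbook facts, both also used in [11].

**Proposition 2.1** ([3, Chapter VI, Theorems 3.1 and 3.2]).

(i) *If $\mathsf E[\sup_{\tau_0\le t\le\tau_1}|B(t)-B(\tau_0)|]<\infty$, then $B(t)/t\to b$ almost surely.*

(ii) *If $\Delta\tau_1$ and $\Delta B_1$ have finite second moments, then $(B(t)-bt)/\sqrt t$ converges in distribution to a centered, possibly degenerate, normal law.*

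## 3 Main Results

Theorems 3.1–3.4 are numbered as their counterparts in [11].

### 3.1 General case

As in [11], we take $b=1$. The general case follows by considering $B/b$.

#### 3.1.1 Dependent-sampling case

Here the dependence between $T$ and $B$ is arbitrary, and $B$ is nondecreasing, so that $M=B$.

**Theorem 3.1.** *Let $B$ be nondecreasing, and assume:*

(i) *$T\in\mathcal L^{1/\theta}$ for some $0<\theta\le1/3$;*

(ii) *$(-B(0))^++\Delta\tau_0$, $(\Delta B_0)^+$, $\Delta\tau_1$ and $\Delta B_1$ belong to $\mathcal E_{3\theta/2}$.*

*Then $\mathsf P(B(T)>x)\sim\overline F(x)$.*

*Proof.* See Appendix C.2. ∎

By Remark 2.1, this is exactly [11, Theorem 3.1].

**Theorem 3.2.** *Let $B$ be nondecreasing, put $V=\sup_{\tau_0\le t\le\tau_1}|B(t)-B(\tau_0)-(t-\tau_0)|$, and assume:*

(i) *$T\in\mathcal C$;*

(ii) *the tails of $-B(0)$, $\Delta\tau_0$ and $\Delta B_0$ are $o(\overline F(x))$;*

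(iii) *$x\mathsf P(V>x)=o(\overline F(x))$.*

*Then $\mathsf P(B(T)>x)\sim\overline F(x)$.*

*Proof.* See Appendix C.3. ∎

Theorem 3.2 of [11] has $|\Delta B_1-\Delta\tau_1|$ in place of $V$. It also assumes that $\mathsf E[(\Delta\tau_1)^2]<\infty$, that $\Delta\tau_1$ and $\Delta B_1$ have tails $o(\overline F(x))$, and a further condition that is trivial when $\Delta B_1=\Delta\tau_1$. Those hypotheses are not sufficient.

**Example 3.1.** Let $\tau_0=0$, let $\mathsf P(\Delta\tau_1>x)=x^{-3}$ for $x\ge1$, and let $B(t)=\tau_n$ on $[\tau_n,\tau_{n+1})$. Then $\Delta B_1=\Delta\tau_1$. Let $R$ be the last epoch $\tau_{n+1}$ with $\tau_{n+1}>2\tau_n$. It exists by the Borel–Cantelli lemma, since $\tau_n\ge n$. Put $T=R-1$, so that $B(T)<R/2$.

At $r\ge2$, the density of $R$ is
$$
\pi(r)\sum_{n\ge0}\mathsf E\bigl[3(r-\tau_n)^{-4};\ \tau_n<r/2\bigr].
$$
Here $\pi(r)\ge1-\sum_{j\ge0}(r+j)^{-3}$ is the probability that no later epoch qualifies. By the elementary renewal theorem, the density lies between $cr^{-3}$ and $Cr^{-3}$ for large $r$. Hence $T\in\mathcal C$, $\overline F(x)\asymp x^{-2}$, and all hypotheses of [11, Theorem 3.2] hold. However, for large $x$,
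$$
\mathsf P(B(T)>x)\le\mathsf P(R>2x)\le\overline F(x)-cx^{-2},
$$
so its conclusion fails.

#### 3.1.2 Independent-sampling case

The next result is the main theorem.

**Theorem 3.3.** *Let $T$ be independent of $B$, and assume:*

(i) *$T\in\mathcal L^{1/\theta}$ for some $0<\theta\le1/2$;*

(ii) *$\mathsf E[(\Delta\tau_1)^2]<\infty$ and $\mathsf E[(\Delta B_1)^2]<\infty$;*

(iii) *$\Delta B_0^*,\Delta B_1^*\in\mathcal E_\theta$.*

*Then $\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)\sim\overline F(x)$.*

*Proof.* See Appendix C.1. ∎

By Remark 2.1, this is exactly [11, Theorem 3.3].

**Theorem 3.4.** *Let $T$ be independent of $B$, and assume:*

(i) *$T\in\mathcal C$;*

(ii) *$\mathsf E[\sup_{\tau_0\le t\le\tau_1}|B(t)-B(\tau_0)|]<\infty$;*

(iii) *$\mathsf P(\Delta B_0^*>x)=o(\overline F(x))$;*

(iv) *$\mathsf E[T\wedge x]\,\mathsf P(\Delta B_1^*>x)=o(\overline F(x))$.*

*Then $\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)\sim\overline F(x)$.*

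*Proof.* See Appendix C.4. ∎

Theorem 3.4 of [11] omits the factor $\mathsf E[T\wedge x]$ in (iv). It adds $\mathsf E[(\Delta\tau_1)^2]<\infty$ and two conditions that are trivial when $\Delta B_1=\Delta\tau_1$. If $\mathsf E[T]<\infty$, our version contains that theorem and shows that the added conditions are unnecessary. If $\mathsf E[T]=\infty$, that theorem can fail.

**Example 3.2.** Let $\tau_0=0$, and let $\Delta\tau_1$ take the values $m_k=2^{k^3}$, $k\ge1$, with probabilities $p_k$ proportional to $k^{-2}m_k^{-2}$. Put $B(t)=t+(\Delta\tau_n)^2$ on $[\tau_{n-1}+1,\tau_n)$, and $B(t)=t$ elsewhere. Let $T$ be independent of $B$, with $\mathsf P(T=j)=1/(j(j+1))$ for $j\ge1$.

Then $\overline F(x)\sim1/x$, $\Delta B_1=\Delta\tau_1$ and $\mathsf E[(\Delta\tau_1)^2]<\infty$. Also $\Delta B_1^*$ is integrable, so its tail is $o(1/x)$. Thus all hypotheses of [11, Theorem 3.4] hold.

Fix an integer $1\le j<m_k$. The events $\{\tau_{n-1}\le j-1,\ \Delta\tau_n=m_k\}$, $n\ge1$, are disjoint, and each implies $B(j)>m_k^2$. By the elementary renewal theorem, their total probability is at least $cjp_k$. Therefore
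$$
\mathsf P(B(T)>m_k^2)\ge cp_k\log m_k\ge ck\,\overline F(m_k^2),
$$
and neither $B(T)$ nor $M(T)$ is tail-equivalent to $T$.

**Remark 3.1.** Both failures have the same source. The proofs in [11] bound the contribution of the cycle in progress, uniformly in time, by that of one typical cycle. A factor for the number of cycles is missing. It is the factor $K(1+t)$ in Lemma A.1, and it is harmless under Weibull moments.

### 3.2 Special case: discrete-time Markov additive process

Let $\{J_n\}$ be a finite irreducible Markov chain. Suppose that, given the past, the law of $(X_{n+1},J_{n+1})$ depends only on $J_n$. Assume that $\mathsf E[|X_1|\mid J_0=i]<\infty$ for all $i$, and that the stationary mean $b$ of $X_1$ is positive. Put
$$
B(t)=\sum_{n=0}^{\lfloor t\rfloor}X_n,\qquad H(x)=\max_i\mathsf P(X_1>x\mid J_0=i).
$$

**Theorem 3.5.** *Let $T\in\mathcal C$ be independent of $\{(X_n,J_n)\}$. If $\mathsf P(X_0>x)$ and $\mathsf E[T\wedge x]H(x)$ are both $o(\overline F(x))$, then (1.1) holds.*

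*Proof.* See Appendix C.5. ∎

**Remark 3.2.** For $\mathsf E[T]<\infty$, this contains [11, Theorem 3.5]. It also contains [11, Theorem 3.6]. There $\mathsf P(X_0>x)$ and $H(x)$ are $O(\mathsf P(Y>x))$ for some $Y$ satisfying
$$
\mathsf E\bigl[T;\ T\le x,\ N(T)\le x/\mathsf E[\Delta\tau_1]\bigr]\,\mathsf P(Y>x)=o(\overline F(x)),
$$
where $N$ is the renewal counting process of the cycle lengths. By independence and the law of large numbers, the expectation is eventually at least $\frac12\mathsf E[T;T\le x/2]$. Our hypotheses follow, because $\mathsf E[T\wedge x]\le\mathsf E[T;T\le x/2]+x\overline F(x/2)$, $xH(x)\to0$, and $\overline F(x/2)=O(\overline F(x))$.

## Appendix A. Technical Lemmas

Let $b=1$, and let $Z(t)$ be either $B(t)-t$ or $t-B(t)$. Put $Z^*(t)=\sup_{0\le s\le t}Z(s)$ and $D_0=Z^*(\tau_0)^+$. For $n\ge1$, put
$$
\xi_n=Z(\tau_n)-Z(\tau_{n-1}),\qquad D_n=\sup_{\tau_{n-1}\le s\le\tau_n}Z(s)-Z(\tau_{n-1}).
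$$
Write $\xi=\xi_1$. Then $\mathsf E[\xi]=0$ and $\xi_n^+\le D_n$. When $Z(t)=B(t)-t$, we have $D_n\le\Delta B_n^*$ for all $n\ge0$.

### A.1 Lemmas for the main theorem

**Lemma A.1.** *There is a constant $K$ such that, for all $h,u,\lambda>0$, $y\ge1$ and $0\le t\le y$,*
$$
\mathsf P(Z^*(t)>u+2h)\le\mathsf P(D_0>h)+K(1+t)\mathsf P(D_1>h)+e^{-y}+e^{-\lambda u}\varphi^{Ky},
$$
*where $\varphi=\max\{1,\mathsf E[e^{\lambda(\xi\wedge h)}]\}$.*

**Lemma A.2.** *If $\mathsf E[\xi^2]<\infty$ and $D_0,D_1\in\mathcal E_\alpha$, then*
$$
\mathsf P(Z^*(x)>u)\le C\exp\{-c\min(u^2/x,\,u^\alpha)\},\qquad x\ge1,\ 0\le u\le x.
$$

**Lemma A.3.** *Let $T\in\mathcal L^{1/\theta}$ and $G(y)=\mathsf P(T^\theta>y)$. For each $\varepsilon>0$ there is $C$ such that $G(y-w)\le Ce^{\varepsilon w}G(y)$ for all $y,w\ge0$. In particular, $e^{-cx^\theta}=o(\overline F(x))$ for every $c>0$.*

### A.2 Lemmas for consistent variation

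These are not needed for Theorems 3.1 and 3.3.

**Lemma A.4.** *The function $\delta(h)=\mathsf E[\min(\xi^2/h,h)]$ tends to $0$ as $h\to\infty$. Fix $k,L>0$. For all large $h$, all $1\le y\le Lh$ and all $0\le t\le y$,*
$$
\mathsf P(Z^*(t)>(k+3)h)\le\mathsf P(D_0>h)+K(1+t)\mathsf P(D_1>h)+e^{-y}+e\,\bigl(K\delta(h)y/h\bigr)^k .
$$

**Lemma A.5.** *If $T\in\mathcal C$, there is $p>0$ such that $\overline F(x/a)\le Ca^p\overline F(x)$ for all $x\ge0$ and $a\ge1$. Consequently $\overline F(x)\ge cx^{-p}$ for $x\ge1$, and $\mathsf E[(T\wedge x)^k]\le Cx^k\overline F(x)$ for each fixed $k>p$.*

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Write $\mathsf E[e^{-\Delta\tau_1}]=e^{-a}$ with $a>0$. Markov's inequality gives $\mathsf P(\tau_n\le t)\le e^{t-an}$. Put $m=\lceil2y/a\rceil$. For a constant $K$ depending only on $a$,
$$
m\le Ky,\qquad \mathsf P(\tau_m\le t)\le e^{-y},\qquad\sum_{n\ge0}\mathsf P(\tau_n\le t)\le K(1+t).
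$$
Discard the event that $D_0>h$, or $D_n>h$ for some $n\ge1$ with $\tau_{n-1}\le t$, or $\tau_m\le t$. Since $D_n$ is independent of $\tau_{n-1}$, the first three terms of the bound cover its probability.

On the remaining event, a time $s\le t$ either lies in the delay, where $Z(s)\le h$, or lies in $[\tau_j,\tau_{j+1})$ for some $j<m$. In the second case,
$$
Z(s)\le D_0+\sum_{i=1}^j\xi_i+D_{j+1}\le2h+U_j,\qquad U_j:=\sum_{i=1}^j(\xi_i\wedge h).
$$
The sequence $e^{\lambda U_j}\varphi^{-j}$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives $\mathsf P(\max_{j\le m}U_j>u)\le e^{-\lambda u}\varphi^m$. ∎

### B.2 Proof of Lemma A.2

Choose $\kappa>0$ with $\mathsf E[\exp(\kappa D_n^\alpha)]<\infty$ for $n=0,1$, and let $v=\min(u^2/x,u^\alpha)$. We may assume $v\ge1$, so that $v\le x\le u^2$. Apply Lemma A.1 with $t=y=x$, with $u/3$ in the roles of both $h$ and $u$, and with $\lambda=\varepsilon v/u$, where $0<\varepsilon\le\kappa/2$.

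By Markov's inequality, the first three terms total at most
$$
Cu^2e^{-\kappa(u/3)^\alpha}+e^{-x}\le Ce^{-cv}.
$$

For $0\le z\le u$ we have $\lambda z\le\varepsilon u^{\alpha-1}z\le\varepsilon z^\alpha$. The inequalities $e^z\le1+z+z^2e^{z^+}$ and $\mathsf E[\xi\wedge h]\le0$ therefore give
$$
\varphi\le1+A\lambda^2,\qquad A:=\mathsf E\bigl[\xi^2e^{\kappa(\xi^+)^\alpha/2}\bigr]\le\mathsf E[\xi^2]+\mathsf E\bigl[D_1^2e^{\kappa D_1^\alpha/2}\bigr]<\infty .
$$
Since $\lambda^2x\le\varepsilon^2v$, the last term is at most $\exp(-\varepsilon v/3+KA\varepsilon^2v)$. Choose $\varepsilon$ with $KA\varepsilon\le1/6$. ∎

### B.3 Proof of Lemma A.3

Choose $y_0$ with $G(y-1)\le e^\varepsilon G(y)$ for $y>y_0$. Descend from $y$ in unit steps until reaching or passing either $y-w$ or $y_0$. This takes at most $w+1$ steps, and $G(y_0)\le G\le1$ below $y_0$. Hence $G(y-w)\le e^{\varepsilon(w+1)}G(y)/G(y_0)$. For the last assertion, take $w=y=x^\theta$ and $\varepsilon=c/2$. ∎

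### B.4 Proof of Lemma A.4

Let $\zeta$ be $\xi/h$ clipped to $[-1,1]$, so that $\mathsf E[\zeta^2]=\delta(h)/h$. Dominated convergence, with majorant $|\xi|$, gives $\delta(h)\to0$ and $h\mathsf E[\zeta]\to\mathsf E[\xi]=0$. For large $h$ we thus have $Ky|\mathsf E[\zeta]|\le1$ and $q:=K\delta(h)y/h<1$.

Apply Lemma A.1 with $u=(k+1)h$ and $\lambda=s/h$, where $s>0$. Since
$$
e^{\lambda(\xi\wedge h)}\le e^{s\zeta}\le1+s\zeta+e^s\zeta^2,
$$
its last term is at most $\exp(-sk+qe^s)$. Take $e^s=1/q$, or let $s\to\infty$ if $q=0$. ∎

### B.5 Proof of Lemma A.5

By Definition 2.2 and the positivity of $\overline F$, we have $\sup_{x\ge0}\overline F(vx)/\overline F(x)<\infty$ for some $v\in(0,1)$. Iteration gives the first claim, and the choice $a=x$ gives the second. The third follows from $\mathsf E[(T\wedge x)^k]=x^k\int_0^1ks^{k-1}\overline F(sx)\,ds$. ∎

## Appendix C. Proofs of Main Results

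We begin with the main theorem.

### C.1 Proof of Theorem 3.3

Let $G(y)=\mathsf P(T^\theta>y)$. For $0\le s\le t$ and $t\ge1$, we have $s^\theta\ge st^{\theta-1}$. As $\theta\le1/2$, it follows that
$$
t^\theta-s^\theta\le(t-s)\,t^{\theta-1}\le\min\bigl\{(t-s)^\theta,\ (t-s)/\sqrt t\bigr\}. \tag{C.1}
$$

*Upper bound.* Take $Z(t)=B(t)-t$. For $x\ge1$ and $0\le t\le x$, put $u=x-t$ and $w=x^\theta-t^\theta$. By (C.1),
$$
\min(u^2/x,u^\theta)\ge\min(w^2,w)\ge w-1.
$$
Since $M(t)>x$ implies $Z^*(x)>u$, Lemma A.2 gives constants $C_0\ge1$ and $c_0>0$ such that
$$
\mathsf P(M(t)>x)\le\min\bigl\{1,\ C_0e^{-c_0(x^\theta-t^\theta)}\bigr\}.
$$
This also holds, trivially, for $t>x$. It is (1.2) for a variable $W\ge0$ with $\mathsf P(W>w)=\min(1,C_0e^{-c_0w})$.

Take $W$ independent of $T$ and integrate over the law of $T$:
$$
\frac{\mathsf P(M(T)>x)}{\overline F(x)}\le\frac{\mathsf P(T^\theta+W>x^\theta)}{G(x^\theta)}=\mathsf E\left[\frac{G(x^\theta-W)}{G(x^\theta)}\right].
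$$
The ratio inside the expectation tends to $1$. By Lemma A.3, it is bounded by the integrable variable $Ce^{c_0W/2}$. Hence the right side tends to $1$.

*Lower bound.* Fix $a>0$ and let $x\ge1$. If $t^\theta>x^\theta+a$, then $t-x>a\sqrt t$ by (C.1). By independence,
$$
\mathsf P(B(T)>x)\ge G(x^\theta+a)\,\inf_{t\ge x}\mathsf P\bigl(B(t)-t>-a\sqrt t\bigr).
$$
Now $G(x^\theta+a)\sim\overline F(x)$. By Proposition 2.1(ii), the infimum tends to $1$ when we let first $x\to\infty$ and then $a\to\infty$. Since $B(T)\le M(T)$, the two bounds prove the theorem. ∎

### C.2 Proof of Theorem 3.1

For $0<u\le x$, let $\rho(x,u)=\mathsf P(\sup_{t\le2x}|B(t)-t|>u/2)$. If $T\le x-u$ and $B(T)>x$, then $B(T)-T>u$. If $T>x+u$ and $B(T)\le x$, then $B(x+u)\le x$ by monotonicity. Thus
$$
\overline F(x+u)-\rho(x,u)\le\mathsf P(B(T)>x)\le\overline F(x-u)+\rho(x,u). \tag{C.2}
$$
Monotonicity also gives, for both choices of $Z$,
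$$
D_0\le\max\{(\Delta B_0)^+,\ (-B(0))^++\Delta\tau_0\},\qquad \max(D_1,|\xi|)\le\max(\Delta B_1,\Delta\tau_1). \tag{C.3}
$$
So Lemma A.2 applies to both, with $\alpha=3\theta/2$.

Take $u=x^{2/3}$. As $\theta\le1/3$, Lemmas A.2 and A.3 give $\rho(x,u)\le Ce^{-cx^\theta}=o(\overline F(x))$. By (C.1), $|(x\pm u)^\theta-x^\theta|\le x^{\theta-1/3}\le1$ for $x\ge1$. Hence $\overline F(x\pm u)\sim\overline F(x)$, and (C.2) completes the proof. ∎

### C.3 Proof of Theorem 3.2

By (C.2) and Definition 2.2, it suffices to show that $\mathsf P(Z^*(2x)>\varepsilon x)=o(\overline F(x))$ for every $\varepsilon\in(0,1)$ and both choices of $Z$.

Let $p$ be as in Lemma A.5. Apply Lemma A.4 with $k=p+2$, $h=\varepsilon x/(k+3)$ and $t=y=2x$. Note that $\overline F(h)\le C\overline F(x)$. The first three terms are $o(\overline F(x))$, by the hypotheses, (C.3) and $D_1\le V$.

Since $|\xi|\le V$, condition (iii) gives $z\mathsf P(|\xi|>z)\le C\overline F(z)$ for all $z\ge0$. Therefore
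$$
\delta(h)=\frac2h\int_0^hz\,\mathsf P(|\xi|>z)\,dz\le C\,\frac{\mathsf E[T\wedge h]}h .
$$
Jensen's inequality and Lemma A.5 yield $\delta(h)^{p+1}\le C\overline F(h)$. As $\delta(h)\to0$, the last term is $O(\delta(h)^{p+2})=o(\overline F(x))$. ∎

### C.4 Proof of Theorem 3.4

Fix $\varepsilon\in(0,1)$. Independence and Proposition 2.1(i) give
$$
\mathsf P(B(T)>x)\ge\overline F((1+\varepsilon)x)\inf_{t\ge x}\mathsf P\Bigl(B(t)>\frac t{1+\varepsilon}\Bigr)\sim\overline F((1+\varepsilon)x).
$$
With $Z(t)=B(t)-t$, we also have
$$
\mathsf P(M(T)>x)\le\overline F((1-\varepsilon)x)+\mathsf P(Z^*(T)>\varepsilon x,\ T\le x).
$$
By Definition 2.2, it suffices to show that the last probability is $o(\overline F(x))$.

For $t\le x$, apply Lemma A.4 with $k=2p+1$, $h=\varepsilon x/(k+3)$ and $y=\max(t,\sqrt x)$. Integration over the law of $T$ bounds that probability by
$$
\mathsf P(D_0>h)+K(1+\mathsf E[T\wedge x])\mathsf P(D_1>h)+e^{-\sqrt x}+C\delta(h)^k\Bigl(\frac{\mathsf E[(T\wedge x)^k]}{x^k}+x^{-k/2}\Bigr).
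$$
For large $x$, we have $1+\mathsf E[T\wedge x]\le C\mathsf E[T\wedge h]$ and $\overline F(h)\le C\overline F(x)$. The first two terms are therefore $o(\overline F(x))$, by (iii) and (iv). The last two are $o(\overline F(x))$, by Lemma A.5 and $\delta(h)\to0$. ∎

### C.5 Proof of Theorem 3.5

The visits of $\{J_n\}$ to a fixed state are regeneration epochs of $B$, and $\mathsf E[\Delta B_1]/\mathsf E[\Delta\tau_1]=b$. By Lemma A.5, the hypotheses survive rescaling of the increments, so we take $b=1$. We verify the conditions of Theorem 3.4.

Let $\sigma$ be $\Delta\tau_0$ or $\Delta\tau_1$, and let $X_1',X_2',\dots$ be the increments following the start of that period, with $X_0$ excluded. The tail of $\sigma$ decays geometrically, and the event $\{\sigma\ge j\}$ is determined before $X_j'$ is drawn. Hence $\mathsf E[\sum_{j\le\sigma}|X_j'|]\le C\mathsf E[\sigma]<\infty$, which gives (ii).

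Put $Y=\sum_{j\le\sigma}(X_j')^+$. Since $\sum_j1/(2j^2)<1$,
$$
\mathsf P(Y>x)\le\sum_{j\ge1}\mathsf P(\sigma\ge j)\,H\bigl(x/(2j^2)\bigr).
$$
The function $r(x)=\mathsf E[T\wedge x]H(x)/\overline F(x)$ is bounded and tends to $0$. For $a\ge1$, Lemma A.5 and $T\wedge x\le a\,(T\wedge(x/a))$ give
$$
\mathsf E[T\wedge x]\,H(x/a)/\overline F(x)\le Ca^{p+1}r(x/a).
$$
Dominated convergence in $j$ now yields $\mathsf E[T\wedge x]\mathsf P(Y>x)=o(\overline F(x))$. Finally, $\Delta B_1^*\le Y$ for the cycle and $\Delta B_0^*\le X_0^++Y$ for the delay. This gives (iv) and, with Lemma A.5, (iii). ∎
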